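# EXACT LOCAL MINIMAX $L_p$-RISKS IN ORDINARY SMOOTH DECONVOLUTION, AND THE INEFFICIENCY OF LINEAR ESTIMATES FOR FINITE $p\ne2$

Claude

*Autonomous unpublished manuscript*

*Abstract:* Deconvolution kernel estimates attain the best rate of convergence under weighted $L_p$-losses. We ask whether they also attain the best constant. The errors are ordinary smooth with a known distribution, $1\le p<\infty$, and the weight is integrable and regular. The density ranges over a small $L_p$-Sobolev neighborhood, of integer order, of a fixed density. We show that the minimax risk has an exact asymptotic constant. It is the product of an explicit factor and a number defined by a variational problem in Gaussian noise. We then prove a converse to Pinsker's theorem: linear estimates attain this constant if and only if $p=2$. Thus, for $p\ne2$, every kernel estimate with a nonrandom kernel and bandwidth loses a fixed factor. The loss persists on whole Sobolev balls of bounded densities when the radius is large, provided that $p$ and the order of smoothness are not both 1. Ordinary density estimation is included.

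*Key words and phrases:* Asymptotic efficiency, deconvolution, kernel density estimates, least favorable priors, $L_p$-norm, minimax risks, Pinsker's constant.

## 1. Introduction

Suppose that we observe independent copies $Y_1,\dots,Y_n$ of

$$Y=X+\varepsilon, \tag{1.1}$$

where $X$ has an unknown density $f$, and $\varepsilon$ is independent of $X$ with a known distribution $F_\varepsilon$. The observations have density $f_Y=f*F_\varepsilon$. Write $\phi_u(t)=\int e^{itx}u(x)dx$, and let $\phi_\varepsilon$ be the characteristic function of the error. The usual estimate of $f^{(l)}$ is the deconvolution kernel estimate

$$\frac1{2\pi n}\sum_{j=1}^n\int e^{it(Y_j-x)}(-it)^l\frac{\phi_K(th)}{\phi_\varepsilon(t)}\,dt. \tag{1.2}$$

Fan (1991) studied (1.2) under the norm $\|g\|_{wp}=(\int|g|^pw)^{1/p}$, and he measured the smoothness of $f$ in the same norm. He showed that, if $f$ has smoothness $k$ and $\phi_\varepsilon$ decays like $|t|^{-\beta}$, the risk is of order $n^{-r}$, where

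$$r=\frac{k-l}{2k+2\beta+1}.$$

Rates are now known in much greater generality, together with adaptive procedures; see Rebelles (2016) and Lepski and Willer (2019).

The rate $n^{-r}$ is the same for every $p$, and it does not tell us whether (1.2) makes full use of the data. Two questions arise. Does the minimax risk, multiplied by $n^r$, converge? If so, does some kernel estimate attain the limit?

For Sobolev classes and $p=2$, the answers are affirmative. This was proved by Pinsker (1980) in Gaussian noise, by Efromovich and Pinsker (1982) for densities, and by Ermakov (1989) for convolution equations. Kernel estimates are also efficient for Hölder classes and $p=\infty$ (Korostelev (1993), Donoho (1994)). Other exact results concern infinitely smooth functions, for which either the variance or the bias dominates (Guerre and Tsybakov (1998), Butucea and Tsybakov (2008)).

Donoho and Johnstone (1994, 1998) obtained exact risks, and gains over linear rules, when the loss and the constraint are both expressed coordinatewise in a sequence model. Their problems reduce to scalar ones. For $p\ne2$, wavelet coefficients describe $L_p$ and Sobolev norms only up to constant factors, so this reduction does not decide our questions. We know of no earlier answer for $L_p$-Sobolev classes with finite $p\ne2$, even when $\varepsilon\equiv0$.

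We answer both questions for all $1\le p<\infty$. Since the noise level depends on $f$, we use local classes in the manner of Golubev (1991). Let $0\le l<k$ be integers, and let

$$\mathcal F_\delta=\{f \text{ a density}:\ \|f^{(k)}-f_0^{(k)}\|_{wp}\le L,\ \sup|f-f_0|\le\delta\}, \tag{1.3}$$

where $f^{(k-1)}$ is understood to be locally absolutely continuous. The loss remains global. For a class $\mathcal F$, put

$$R_n(\mathcal F)=\inf_{\hat f}\sup_{f\in\mathcal F}\big(E\|\hat f-f^{(l)}\|_{wp}^p\big)^{1/p}.$$

Define $R_n^L(\mathcal F)$ by restricting the infimum to *linear estimates* $\hat f(x)=\sum_jK_n(x,Y_j)$, where $K_n$ is any nonrandom measurable function. These include (1.2), even with a kernel and a bandwidth that depend on $n$, $x$ and $f_0$.

## 2. Main Results

We make the following assumptions.

A1) $\phi_\varepsilon$ is continuously differentiable and has no zeros.

A2) For some $\beta\ge0$ and complex $A\ne0$, we have $t^\beta\phi_\varepsilon(t)\to A$ and $\phi_\varepsilon'(t)=O(t^{-\beta-1})$ as $t\to+\infty$.

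A3) $w$ is positive and integrable, and $w(x+y)\le(1+|y|)^{a_0}w(x)$ for some $a_0$ and all $x,y$.

A4) $f_0$ is a bounded density with $\|f_0^{(k)}\|_{wp}<\infty$.

Conditions A1) and A2) hold for Gamma errors, for double exponential errors, and for $\varepsilon\equiv0$.

The constants come from a Gaussian problem. Fix $q=\lceil\beta\rceil+2$. Let $\Theta_D$ consist of the $q$th derivatives of real functions in $C_c^\infty(0,D)$, and define $\Theta$ likewise from $C_c^\infty(\mathbb R)$. Let $\mathcal H$ be the completion of $\Theta$ in the norm

$$\|u\|^2=\frac1{2\pi}\int|\phi_u(t)|^2|t|^{-2\beta}dt .$$

Let $\xi$ be a centered Gaussian process on $\mathcal H$ with $E\xi(a)\xi(a')=\langle a,a'\rangle$. One observes $\langle a,u\rangle+\xi(a)$ for all $a\in\mathcal H$. For $a\in\mathcal H$, write $a_z=a(\cdot-z)$.

By a *prior* we mean a number $D>0$ together with a finitely supported probability $\pi$ on $\Theta_D$. Its cost and its Bayes risk are given by

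$$c(\pi)^p=\frac1DE\int_0^D|u^{(k)}|^p,\qquad R(\pi)^p=\inf_{\hat u}\frac1DE\int_0^D|\hat u-u^{(l)}|^p .$$

Define $R^L(\pi)$ by restricting $\hat u$ to the filters $\hat u(z)=\langle v_z,u\rangle+\xi(v_z)$, $v\in\mathcal H$. Put

$$C=\sup\frac{R(\pi)}{c(\pi)^{1-2r}},\qquad C^L=\sup\frac{R^L(\pi)}{c(\pi)^{1-2r}}, \tag{2.1}$$

the suprema being over all priors with $c(\pi)>0$. These numbers depend only on $p,k,l$ and $\beta$.

**Lemma 1.** *We have $0<C\le C^L<\infty$. The number $J=\sup\{R(\pi)^p-c(\pi)^p\}$ satisfies*

$$C^p=\{J/(2r)\}^{2r}(1-2r)^{2r-1}, \tag{2.2}$$

*and $J^L=\sup\{R^L(\pi)^p-c(\pi)^p\}$ is related to $C^L$ in the same way. For every prior and every $g_0\in L_p(0,D)$,*

$$R(\pi)^p\le J+\frac1DE\int_0^D|g_0+u^{(k)}|^p. \tag{2.3}$$

Write $f_{0Y}=f_0*F_\varepsilon$ and

$$\Sigma_0=\|f_{0Y}^{1/2}\|_{wp},\qquad \Phi(L,\Sigma)=L^{1-2r}(\Sigma/|A|)^{2r}.$$

**Theorem 1.** *Under* A1) – A4), *for $1\le p<\infty$ and $L>0$,*

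$$\lim_{\delta\to0}\liminf_{n\to\infty}n^rR_n(\mathcal F_\delta)=\lim_{\delta\to0}\limsup_{n\to\infty}n^rR_n(\mathcal F_\delta)=C\,\Phi(L,\Sigma_0).$$

**Theorem 2.** *Under the assumptions of Theorem* 1, *for every $\delta>0$,*

$$\liminf_{n\to\infty}n^rR_n^L(\mathcal F_\delta)\ge C^L\,\Phi(L,\Sigma_0). \tag{2.4}$$

*If $p\ne2$, then $C^L>C$. If $p=2$, then Theorem* 1 *also holds for $R_n^L$, and $C=C^L$ is Pinsker's constant:*

$$C^2=\frac{(2k+2\beta+1)^{1-2r}}{2l+2\beta+1}\Big\{\frac{k-l}{\pi(k+l+2\beta+1)}\Big\}^{2r}. \tag{2.5}$$

Next, let $\mathcal W$ be the whole ball of densities with $f\le B$ and $\|f^{(k)}\|_{wp}\le L$. Let $\Sigma_B$ be the supremum of $\|f_Y^{1/2}\|_{wp}$ over all densities $f\le B$.

**Corollary.** *Assume* A1) – A3), *$1\le p<\infty$ and $(k,p)\ne(1,1)$. For fixed $B$, the upper and lower limits in $n$ of $n^rR_n(\mathcal W)/\Phi(L,\Sigma_B)$ both tend to $C$ as $L\to\infty$. If $p\ne2$, then for all sufficiently large $L$,*

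$$\liminf_{n\to\infty}R_n^L(\mathcal W)/R_n(\mathcal W)>1 .$$

**Remark 1.** The estimates constructed for Theorem 1 apply a nonlinear rule to deconvolution kernel estimates in a sliding window. They use a single bandwidth. The local noise level enters only through the amplitude at which the rule operates.

**Remark 2.** The theorems extend to Fan's targets $\sum_{j\le l}a_jf^{(j)}$ with $a_l\neq0$, with the additional factor $|a_l|$. Indeed, the derivatives of order below $l$ have linear estimates with risk $o(n^{-r})$, by (3.1) and Lemma 2 below.

**Remark 3.** To prove that $C^L>C$, we show that an efficient filter would be a Bayes rule for a stationary least favorable prior. A Gaussian prior would then maximize its risk, and a fourth cumulant calculation excludes this.

For a single normal observation, Barnes, Dytso, Liu and Poor (2024) showed that a linear Bayes rule forces a normal prior when $1\le p\le2$, but not when $p>2$. Step 4 of our proof uses their reduction to a convolution equation. Step 5 shows that their exceptional priors cannot occur in continuous time. We also use the minimax Bayes method of Pinsker and of Donoho and Johnstone.

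**Remark 4.** For $p\ne2$, we have no closed form for $C$ and no numerical bound on the gap $C^L/C-1$. We do not treat fractional $k$, or the exact constant on $\mathcal W$ for fixed $L$. A kernel estimate with a data-driven bandwidth is not linear, so (2.4) does not cover it.

## 3. Proofs

Throughout, $Z$ is standard normal, $\kappa$ is its density, and $\gamma_p=(E|Z|^p)^{1/p}$. For kernels such as $\kappa$, a subscript denotes dilation: $\kappa_\lambda=\lambda^{-1}\kappa(\cdot/\lambda)$.

Fix a kernel $V$ such that $\phi_V$ is smooth and even, takes values in $[0,1]$, equals 1 on $[-1,1]$, and vanishes outside $[-2,2]$. Define $G$ by $\phi_G=(1-\phi_V)/(-it)^{k-l}$. Then $G$ is rapidly decreasing and of bounded variation, and

$$(F-V_\lambda*F)^{(l)}=\lambda^{k-l}G_\lambda*F^{(k)}. \tag{3.1}$$

If $\omega$ is bounded and rapidly decreasing, A3) and Minkowski's inequality give

$$\|(\omega_h*g)(\cdot+hz)\|_{wp}\le(\|\omega\|_1+o(1))\|g\|_{wp}\qquad(h\to0), \tag{3.2}$$

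uniformly in $g$ and in bounded $z$.

We use the following form of the minimax theorem (cf. K. Fan (1953)).

**(M)** *Let $\{\Gamma_i\}$ be continuous convex functions on a closed convex subset $\mathcal K$ of a Hilbert space. Suppose that every finite convex combination of them has infimum at most 0, and that either $\mathcal K$ or one of the sets $\{\Gamma_i\le1\}$ is bounded. Then some point satisfies $\Gamma_i\le0$ for all $i$.*

Indeed, by separation in finite dimensions, the weakly closed sets $\{\Gamma_i\le\eta\}$, $\eta>0$, have the finite intersection property.

**Proof of Lemma 1.** The map $u\mapsto\lambda^{-\beta-1/2}u(\cdot/\lambda)$ is an isometry of $\mathcal H$. It multiplies $R$ and $R^L$ by $\lambda^{-(l+\beta+1/2)}$, and $c$ by $\lambda^{-(k+\beta+1/2)}$. Thus the ratios in (2.1) are unchanged, while $c$ can be given any positive value.

The filter that estimates $(V*u)^{(l)}$ without bias shows, by (3.1), that $R^L(\pi)\le\text{const}\,(1+c(\pi))$. Hence $C^L<\infty$. Any two-point prior shows that $C>0$. By scaling, $J=\max_{c>0}(C^pc^{p(1-2r)}-c^p)$, which gives (2.2). The same argument applies to $J^L$.

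Suppose that independent signals are placed on adjacent intervals. The Bayes risk on each interval is then at least its value for that signal alone, since the other signals may be revealed and subtracted. We refer to this fact as *concatenation*.

For (2.3), we may assume that $g_0\in C_c^\infty(0,D)$. Extend $g_0$ by $g_0(z+D)=-g_0(z)$. The extension is periodic with mean zero, so it is the $(k+q)$th derivative of a smooth periodic function $U$.

Let $\chi\in C_c^\infty(0,ND)$ equal 1 on $[1,ND-1]$, with derivatives bounded independently of $N$. With $u_i$ independent and of law $\pi$, consider the signal

$$(\chi U)^{(q)}+\sum_{i=0}^{N-1}(-1)^iu_i(\cdot-iD).$$

Its Bayes risk is at least $R(\pi)$. The $p$th power of its cost is $D^{-1}E\int_0^D|g_0+u^{(k)}|^p+O(1/N)$. Now use the definition of $J$ and let $N\to\infty$. ∎

Four lemmas are needed for the upper bound in Theorem 1. In them, $f_0$ may also be the zero function. For $d>0$ and a bounded continuous $f^*\ge0$, put

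$$h=dn^{-1/(2k+2\beta+1)},\qquad \tau(x)=\frac{f^*(x)^{1/2}}{|A|\,d^{k+\beta+1/2}},\qquad F_x(z)=h^{-k}(f-f_0)(x+hz). \tag{3.3}$$

For a real Schwartz function $e$, the norm of the functional $u\mapsto\int eu$ on $\mathcal H$ is given by $\|e\|_*^2=(2\pi)^{-1}\int|\phi_e|^2|t|^{2\beta}dt$.

**Lemma 2.** *Let $f=f_n$ be densities bounded by $B$. There is an unbiased linear estimate of $\int eF_x$ whose error $W_n(e,x)$ is linear in $e$ and satisfies*

$$\limsup_n\sup_x(E|W_n(e,x)|^j)^{1/j}\le\text{const}\,\|e\|_*\qquad(j\ge1).$$

*The constant depends only on $j,B,A,d,k$ and $\beta$. If $f_{nY}\to f^*$ locally uniformly, then $W_n(e,x)$ converges in law to $N(0,\tau(x)^2\|e\|_*^2)$.*

**Proof.** Define $e^h$ by $\phi_{e^h}(t)=h^\beta\phi_e(t)/\phi_\varepsilon(-t/h)$. The statistic

$$d^{-(k+\beta+1/2)}(nh)^{-1/2}\sum_{j=1}^ne^h\big((Y_j-x)/h\big)$$

has mean $h^{-k}\int e(z)f(x+hz)dz$. Subtract from it the known term that involves $f_0$.

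By A1) and A2), $h^\beta/|\phi_\varepsilon(t/h)|\le\text{const}\,(1+|t|)^\beta$ for $h\le 1$. Hence $e^h$ is uniformly bounded, and it converges in $L_2$ to a function of norm $\|e\|_*/|A|$. Each summand has mean $O(h)$ and second moment $h\int e^h(y)^2f_Y(x+hy)dy$. Since $nh\to\infty$, the claims follow from Rosenthal's inequality and Lindeberg's theorem. ∎

If only a fixed proportion $\theta$ of the sample is used, the limiting errors are multiplied by $\theta^{-1/2}$.

The next lemma maps a band of frequencies into a finite-dimensional part of $\Theta_D$, with almost no increase in noise. Let $0<\eta<1/4$. Let $\chi\in C_c^\infty(0,1)$ take values in $[0,1]$ and equal 1 on $[\eta,1-\eta]$. For $H,\lambda>0$, put $P=\kappa_\lambda-\kappa_\lambda*V_H$.

**Lemma 3.** *There exist $D$, finitely many functions $\theta_i\in\Theta_D$ orthonormal in $\mathcal H$, and Schwartz functions $e_i$, such that $TF=\sum_i(\int e_iF)\theta_i$ has the following properties.*

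(a) *$\|\sum a_ie_i\|_*\le(1+\eta)(\sum a_i^2)^{1/2}$ for all real $a_i$.*

(b) *There are bounded, rapidly decreasing $\omega,\omega'\ge0$, with $\|\omega\|_1\le\eta$, such that for $F=F_x$, $0<z<D$ and $j\in\{l,k\}$,*

$$|(TF)^{(j)}(z)-\chi(z/D)(P*F)^{(j)}(z)|\le(\omega*|F^{(k)}|)(z),\qquad \|TF\|\le(\omega'*|F^{(k)}|)(0).$$

**Proof.** We have $|\phi_P|\le1$, and $\phi_P$ vanishes near 0. Thus $P=P_1^{(q)}$, where $P_1$ and all its derivatives are $k$th derivatives of Schwartz functions. Put

$$T_0F=\{\chi(\cdot/D)(P_1*F)\}^{(q)}.$$

By Leibniz's formula, $T_0$ satisfies the first inequality of (b) with $\|\omega\|_1=O(1/D)$.

For $F\in\Theta$, write $\phi_F(t)=|t|^\beta y(t)$. Then $(2\pi)^{1/2}\|T_0F\|$ is the $L_2$-norm of

$$|t|^{q-\beta}\frac1{2\pi}\int D\phi_\chi(D(t-s))\,\phi_{P_1}(s)|s|^\beta y(s)\,ds .$$

If $|t|^{q-\beta}$ is replaced by $|s|^{q-\beta}$ inside the integral, this norm is at most $\|y\|_2$, by Plancherel's identity and $|\chi|\le1$. Moreover,

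$$\big||t|^{q-\beta}-|s|^{q-\beta}\big|\le\text{const}\,|t-s|(1+|t-s|)^q(1+|s|)^q.$$

By Young's inequality, the replacement therefore changes the norm by $O(1/D)\|y\|_2$. So $T_0$ has norm at most $1+O(1/D)$ on $\mathcal H$. Fix a large $D$.

To obtain $T$, replace $\chi(\cdot/D)(P_1*F)$ by its $N$th Fourier partial sum on $[0,D]$, multiplied by a fixed function in $C_c^\infty(0,D)$ that equals 1 on the support of $\chi(\cdot/D)$. As $N\to\infty$, this changes the derivatives of order at most $q+k$ by $o(1)$ times

$$\max_{j\le q+k+2}\ \sup_{[0,D]}|(P_1*F)^{(j)}| .$$

For $F\in\Theta$, this maximum is at most a constant times $\|F\|$. For $F=F_x$ and every $z\in(0,D)$, it is at most $(\omega''*|F^{(k)}|)(z)$, with a fixed rapidly decreasing $\omega''$.

Hence, for large $N$, (b) holds and $T$ has norm at most $1+\eta$ on $\mathcal H$. Property (a) follows by duality. ∎

Let $\mathcal U$ be the span of the $\theta_i$.

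**Lemma 4.** *For $M\ge1$ and $g_0\in L_p(0,D)$, there is a measurable function $\Delta_{g_0}$ on $\mathcal U\times(0,D)$ such that, for every $u\in\mathcal U$ and every random $W\in\mathcal U$,*

$$\frac1DE\int_0^D|\Delta_{g_0}(u+W,z)-u^{(l)}(z)|^pdz\le J+\frac1D\int_0^D|g_0+u^{(k)}|^p+K_0\Big\{M^p\,\mathrm{tv}(W)+\frac{(1+\|u\|^p)(1+E\|W\|^{2p})}{M^p}\Big\}.$$

*Here $\mathrm{tv}(W)$ is the total variation distance from the law of $W$ to the standard normal law on $\mathcal U$, and $K_0$ does not depend on $M$ or $g_0$.*

**Proof.** Choose $K_1$ such that $|u^{(l)}|\le K_1\|u\|$ on $\mathcal U$. For signals in $\mathcal U$, the Gaussian problem reduces by sufficiency to observing $u+W$ with $W$ standard normal. For priors on $\{\|u\|\le M\}$, it suffices to use rules bounded by $K_1M$. These rules form a bounded closed convex subset of $L_2$ of normal measure times Lebesgue measure.

By (2.3) and (M), one such rule $\Delta^0$ satisfies the stated inequality without its last term, for normal $W$ and all $\|u\|\le M$. A change in the law of $W$ adds at most $(2K_1M)^p\,\mathrm{tv}(W)$.

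Let $\Delta_{g_0}(y,z)$ equal $\Delta^0(y,z)$ if $\|y\|\le M/2$, and $y^{(l)}(z)$ otherwise. It remains to bound the loss when $\|u+W\|>M/2$, and when $\|u+W\|\le M/2$ but $\|u\|>M$. In both cases the error is at most $4K_1\|W\|$, and $\max(\|u\|,\|W\|)>M/4$. The loss is then at most $\text{const}\,M^{-p}\|W\|^p(\|u\|^p+\|W\|^p)$. ∎

**Lemma 5.** *Let $f^*\ge0$ be bounded and continuous, and let $B,\eta_0>0$. There are estimates $\hat f_n$ whose risk is $O(n^{-r})$ uniformly over densities with $f\le B$ and $\|f^{(k)}-f_0^{(k)}\|_{wp}\le L$. For every sequence $f_n$ of such densities with $f_{nY}\to f^*$ locally uniformly, they satisfy*

$$\limsup_n n^r\big(E\|\hat f_n-f_n^{(l)}\|_{wp}^p\big)^{1/p}\le C\,\Phi\big(L,\|(f^*)^{1/2}\|_{wp}\big)+\eta_0 .$$

**Proof.** By (2.2),

$$\inf_{d>0}d^{k-l}\big(L^p+J\|\tau\|_{wp}^p\big)^{1/p}=C\,\Phi\big(L,\|(f^*)^{1/2}\|_{wp}\big). \tag{3.4}$$

Fix $d$ nearly attaining the infimum. We choose $\eta$, $H$, $\lambda$, $T$ and $M$, in this order. The constants in the terms $O(\eta)$ and $O(\eta^{1/p})$ below do not depend on these choices. For a random function of $x\in\mathbb R$ and $z\in(0,D)$, write

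$$\|\Xi\|_D^p=\int w(x)\,\frac1D\int_0^DE|\Xi_x(z)|^p\,dz\,dx .$$

Use $\lfloor\eta n\rfloor$ observations and Lemma 2 to form estimates $\hat a_x(z)$ of $(V_H*F_x)^{(l)}(z)$ and $\hat g_x(z)$ of $(\kappa_\lambda*V_H*F_x)^{(k)}(z)$. Their errors in $\|\cdot\|_D$ are asymptotically $O(\eta^{-1/2}H^{-1/2})$, whatever $\lambda$ and $D$ are. Choose $H$ to make them at most $\eta$. Then choose $\lambda$ such that

$$H^{k-l}\|G_H-\kappa_\lambda*G_H\|_1\le\eta,$$

and take $D$ and $T$ from Lemma 3.

Use the remaining observations to form the unbiased estimate $\hat T_x$ of $TF_x$. Put

$$t(x)=(1+\eta)(1-\eta)^{-1/2}(\tau(x)+\eta).$$

By Lemmas 2 and 3(a), $(\hat T_x-TF_x)/t(x)$ converges to a normal vector whose covariance is known and strictly smaller than the identity. Add an independent normal vector $W'_x$ with the complementary covariance. Since $W_x'$ is nonsingular, the sum converges in total variation to the standard normal law, for each $x$. Its moments are bounded uniformly in $x$.

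Let $g_{0x}$ be the first member of a fixed countable dense subset of $L_p(0,D)$ with $D^{-1}\int_0^D|t(x)g_{0x}-\hat g_x|^p\le\eta^p$. Define $\hat u_x(z)$ as the average over $W_x'$ of

$$t(x)\,\Delta_{g_{0x}}\big(\hat T_x/t(x)+W_x',\,z\big).$$

Apply Lemma 4 conditionally on the first subsample, multiply by $t(x)^pw(x)$, and integrate. The total variation term tends to 0 by dominated convergence. By Lemma 3(b) and (3.2), the term with $M^{-p}$ is at most $\eta^p$ once $M$ is large. Hence

$$\|\hat u-(TF)^{(l)}\|_D^p\le J\|t\|_{wp}^p+\|tg_0+(TF)^{(k)}\|_D^p+\eta^p+o(1). \tag{3.5}$$

Up to $O(\eta)$ in $\|\cdot\|_D$, the function $t(x)g_{0x}+(TF_x)^{(k)}$ equals

$$\chi(\cdot/D)\,\kappa_\lambda*F_x^{(k)}+\{1-\chi(\cdot/D)\}\,\kappa_\lambda*V_H*F_x^{(k)} .$$

By (3.2), the norm of this expression is at most $L+(2\eta)^{1/p}\|V\|_1L+o(1)$.

By (3.1),

$$F_x^{(l)}=(V_H*F_x)^{(l)}+(P*F_x)^{(l)}+H^{k-l}(G_H-\kappa_\lambda*G_H)*F_x^{(k)} .$$

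On $I=[\eta D,(1-\eta)D]$, the error $\hat a_x+\hat u_x-F_x^{(l)}$ therefore differs from $\hat u_x-(TF_x)^{(l)}$ by $O(\eta)$ in $\|\cdot\|_D$. Finally, put

$$\hat f_n(y)=f_0^{(l)}(y)+\frac{h^{k-l}}{|I|}\int_I\{\hat a_{y-hz}(z)+\hat u_{y-hz}(z)\}\,dz .$$

By Jensen's inequality, A3) and (3.5), the risk of $\hat f_n$ is at most

$$h^{k-l}\big\{(L^p+J\|\tau\|_{wp}^p)^{1/p}+O(\eta^{1/p})+o(1)\big\}.$$

This proves the second claim, for small $\eta$. The first follows from the same calculation with the bound $\mathrm{tv}\le1$. ∎

**Proof of Theorem 1 and of (2.4).** The upper bound follows from Lemma 5 with $f^*=f_{0Y}$. If it failed, a diagonal choice of $n$ and of $f_n\in\mathcal F_{\delta_n}$, with $\delta_n\to0$, would contradict that lemma.

For the lower bounds, fix $\delta>0$ and $L'<L''<L$. Let $f_1$ be a mixture of $f_0$ with a small proportion of the Cauchy density, so that

$$\sup|f_1-f_0|<\delta/2,\qquad \|f_1^{(k)}-f_0^{(k)}\|_{wp}\le L-L''.$$

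Both $f_1(y)$ and $f_{1Y}(y)$ are at least $\text{const}/(1+y^2)$.

Fix a prior $(D,\pi)$ with $c(\pi)>0$. We may assume that it is symmetric under $u\mapsto-u$, since symmetrization preserves $c$ and $R^L$ and does not decrease $R$. Use (3.3) with $f^*=f_{1Y}$, and choose $d$ so that $c(\pi)\|\tau\|_{wp}=L'$.

*Local asymptotic normality.* Fix $x$. For $u\in\Theta$, put

$$\delta_u(y)=h^k\tau(x)u((y-x)/h),\qquad \ell_u=(\delta_u*F_\varepsilon)/f_{1Y}.$$

Since $|\delta_u|\le\text{const}\,h^kf_1$, we have $\sup|\ell_u|\to0$. Also, $\ell_u$ has mean zero under $f_{1Y}$.

Write $(\delta_u*F_\varepsilon)(x+hy)=h^{k+\beta}\tau(x)U^h(y)$. The Fourier transform of $U^h$ is $h^{-\beta}\phi_u(t)\phi_\varepsilon(t/h)$. By A1), A2) and $\phi_u(t)=O(|t|^q)$, we have $\int(U^h)^2\to|A|^2\|u\|^2$, and the derivative of this transform is bounded in $L_2$. Thus $\int y^2U^h(y)^2dy$ is bounded. Since $1/f_{1Y}(x+hy)\le\text{const}\,(1+h^2y^2)$, it follows that

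$$nE\ell_u^2=\frac{f_{1Y}(x)}{|A|^2}\int\frac{U^h(y)^2}{f_{1Y}(x+hy)}dy\to\|u\|^2 .$$

Suppose that $N/n\to1$ and $a_n\to1$. For a sample of size $N$ from $f_{1Y}$, the sums $\xi_n(u)=\sum_{j\le N}\ell_u(Y_j)$ converge jointly to $\xi(u)$. The log likelihood ratio of $f_1+a_n\delta_u$ to $f_1$ is

$$\xi_n(u)-\|u\|^2/2+o_P(1). \tag{3.6}$$

*Reduction to one interval.* Let $S$ be uniform on $(0,D)$, put $x_i=h(iD+S)$, and let the $u_i$ be independent with law $\pi$. For fixed $M$, set

$$f=f_1+\sum_i\delta_i,\qquad \delta_i(y)=h^k\tau(x_i)u_i((y-x_i)/h),$$

where the sum is over the intervals $(x_i,x_{i+1})\subset[-M,M]$. For large $n$, $f$ is a density. It belongs to $\mathcal F_\delta$ on the event

$$\Omega_n=\Big\{\Big\|\sum\delta_i^{(k)}\Big\|_{wp}\le L''\Big\}.$$

Given $S$, the $p$th power of this norm is a sum of $O(1/h)$ independent terms of size $O(h)$, with mean at most $L'^p+o(1)$. Hence $P(\Omega_n\mid S,u_j)\to1$ uniformly. The event $\Omega_n$ is unaffected by changing the signs of individual $u_i$.

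Fix $|x|<M$, and let $(x_j,x_{j+1})$ contain $x$. Then $z=(x-x_j)/h$ is uniform on $(0,D)$. We have

$$f=(1-\sqrt h)\Big(f_1+\frac{\delta_j}{1-\sqrt h}\Big)+\sqrt h\Big(f_1+\frac{\sum_{i\ne j}\delta_i}{\sqrt h}\Big),$$

and both components are densities for large $n$. Label each observation by its component, and condition on the labels. With probability tending to 1, the first group has size $N\ge(1-2\sqrt h)n$. It therefore suffices to treat an arbitrary sequence $N$ in this range. For fixed $z$, (3.6) applies to the first group with the signal $u_j(z+\cdot)$.

*Arbitrary estimates.* We may truncate $\hat f-f_1^{(l)}$ at a constant times $h^{k-l}$. The complement of $\Omega_n$ then contributes $o(h^{p(k-l)})$ to the expected loss. Given $S$, the second group is independent of $u_j$, and so it is only a randomization.

For fixed $z$, the Bayes risk for estimating $u_j^{(l)}(z)$ is

$$E_{f_1}\min_a\sum_u\pi(u)\Lambda_u|a-u^{(l)}(z)|^p,$$

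where the $\Lambda_u$ are the likelihood ratios. The minimum is a nonnegative continuous function of these ratios. By (3.6) and Fatou's lemma,

$$\liminf_n h^{-p(k-l)}E\,1_{\Omega_n}|\hat f(x)-f^{(l)}(x)|^p\ge\tau(x)^pR(\pi)^p. \tag{3.7}$$

*Linear estimates.* We prove (3.7) with $R^L$ in place of $R$. We may assume that the risk at $x$ is finite, so that $K_n(x,\cdot)$ is integrable under $f_{1Y}$.

Apply Jensen's inequality to the second group and to the signs of the $u_i$, $i\ne j$. This replaces the sum over the second group by the constant $(n-N)\int K_n(x,y)f_{1Y}(y)dy$. The factor $1_{\Omega_n}$ can then be removed, since $P(\Omega_n\mid S,u_j)\to1$. Subtract $f_1^{(l)}(x)$ and divide by $h^{k-l}\tau(x)$. The result is a statistic $T_n$ which is a sum of $N$ independent, identically distributed terms, and whose definition does not involve $z$ or $u_j$.

Pass to a subsequence attaining the lower limit, which we may assume finite. By Fatou's lemma, along a further subsequence the risk is bounded for some $(z,u)$. By contiguity, $T_n$ is then tight under $f_1$.

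A diagonal argument makes $(T_n,\xi_n(u))$ converge jointly for $u$ in a countable dense subset of $\Theta$, and hence for all $u\in\Theta$. Denote the limit by $(T_\infty,\xi(u))$. Its finite-dimensional laws are infinitely divisible. As the $\xi(u)$ are jointly normal, the Lévy measures are carried by the first coordinate axis.

The covariance of $\xi(u)$ with the normal component of $T_\infty$ is a bounded linear functional $\langle v,u\rangle$. The variance of that component is at least $\|v\|^2$. So $T_\infty$ has the law of $\|v\|Z+T'$, with $T'$ independent of $Z$.

By Le Cam's third lemma (van der Vaart (1998), Section 6.2), the limit of $T_n$ under the signal $u(z+\cdot)$ is $T_\infty+\langle v_z,u\rangle$. Fatou's lemma now bounds the normalized risk below by

$$\frac1D\int_0^DE\big|T'+\|v\|Z+\langle v_z,u\rangle-u^{(l)}(z)\big|^pdz .$$

By convexity and the symmetry of $(Z,u)$, deleting $T'$ does not increase this quantity. It is therefore at least $R^L(\pi)^p$.

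*Conclusion.* Integrate (3.7) against $w$, use Fatou's lemma, and let $M\to\infty$. This gives

$$\liminf_n n^rR_n(\mathcal F_\delta)\ge d^{k-l}\|\tau\|_{wp}R(\pi)=\frac{R(\pi)}{c(\pi)^{1-2r}}\,\Phi\big(L',\|f_{1Y}^{1/2}\|_{wp}\big).$$

The same holds for $R_n^L$ and $R^L(\pi)$. Let $f_1\to f_0$ and $L'\to L$, and take the supremum over priors. ∎

It remains to compare $J$ with $J^L$. For $v\in\mathcal H$, put

$$\sigma=\|v\|,\qquad \Psi(y)=E|y+\sigma Z|^p,\qquad b_u(x)=\langle v_x,u\rangle-u^{(l)}(x).$$

Thus $b_u$ is the bias of the filter $v$, and $\Psi(b_u(x))$ is its risk at $x$. Let $d\nu=(2\pi)^{-1}|t|^{2l+2\beta}dt$.

**Lemma 6.** *There is $v\in\mathcal H$ such that, for every positive integer $D$ and every $u\in\Theta_D$,*

$$\int_0^D\Psi(b_u)\le J^LD+\int|u^{(k)}|^p. \tag{3.8}$$

*It can be chosen with $\phi_v(t)=(it)^l|t|^{2\beta}m(t)$, where $m$ is real and even. Then $\sigma^2=\int m^2d\nu$, the Fourier transform of $b_u$ is $(m-1)(-it)^l\phi_u$, and $\|b_u\|_p\le\|u^{(k)}\|_p$ for all $u\in\Theta$.*

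**Proof.** The left side of (3.8) is convex and continuous in $v$. For $u=0$ it equals $D\gamma_p^p\|v\|^p$. By (M), the solutions for a given $D$ form a nonempty, weakly compact, convex set.

A solution for a multiple of $D$ is also a solution for $D$. To see this, apply (3.8) to $\sum_i\pm u(\cdot-iD)$, average over the signs, and use Jensen's inequality. The solution sets for $D=N!$ are therefore nested, and they have a common point.

The constraints are invariant under $v\mapsto(-1)^lv(-\cdot)$. Averaging $v$ with its image makes $m$ real and even.

For the last claim, translate $u$ to the middle of a long interval, apply (3.8) to $\lambda u$, divide by $\lambda^p$, and let $\lambda\to\infty$. ∎

Fix this $v$, and put $Q(t)=|1-m(t)|\,|t|^{l-k}$. The next lemma tests (3.8) against a Gaussian process plus a random sinusoid.

**Lemma 7.** *Let $S\ge0$ be even, with $\Gamma^2=\int S<\infty$ and $s^2=\int SQ^2<\infty$. Let $0\le a\le\operatorname{ess\,sup}Q$ be finite. Let $W=R\cos\vartheta$, where $R$ is bounded, $\vartheta$ is uniform on $(0,2\pi)$, and $R,\vartheta,Z$ are independent. Then*

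$$E\big|(\sigma^2+s^2)^{1/2}Z+aW\big|^p\le J^L+E|\Gamma Z+W|^p. \tag{3.9}$$

*In particular, $Q\le1$ almost everywhere and $\sigma>0$.*

**Proof.** By approximation, we may assume that $S$ is bounded, with compact support not containing 0. We may also assume that $Q$ is bounded and at least $a$ on some compact subset of $(0,\infty)$ of positive measure. Let $\Omega$ be uniform on this set and independent of the other variables.

Let $U(x)$ be the sum of $R\,\Omega^{-k-q}\cos(\Omega x+\vartheta)$ and an independent centered Gaussian process with spectral density $S(t)|t|^{-2k-2q}$. Then $U$ is stationary and smooth, with a bounded, compactly supported spectral density. The variable $U^{(k+q)}(x)$ has the law of $\Gamma Z+W$.

Let $U^*$ be the result of filtering $U$ with the symbol $N(t)=(m(t)-1)(-it)^{l+q}$. Then $U^*(x)$ has the law of $sZ+Q(\Omega)W$. Since $m\in L_2(\nu)$, the $L_2$-norms of $N$ on unit intervals are finite and grow at most polynomially.

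Apply (3.8) to $u=\{\chi(\cdot/D)U\}^{(q)}$, with $\chi$ as in Lemma 3. The variable $b_u(x)$ is a linear functional of $U$, with symbol

$$\frac1{2\pi}\int N(t+y/D)\,\phi_\chi(y)e^{-iyx/D}dy .$$

By continuity of translations, this symbol differs from $\chi(x/D)N(t)$ by $o(1)$ in $L_2$ on compact sets, uniformly in $x$, as $D\to\infty$. Thus $b_u(x)-\chi(x/D)U^*(x)\to0$ in mean square, uniformly in $x$. Also, $u^{(k)}(x)-\chi(x/D)U^{(k+q)}(x)$ is $O(1/D)$ in $p$th mean. Fatou's lemma gives

$$(1-2\eta)E\Psi(sZ+Q(\Omega)W)\le J^L+E|\Gamma Z+W|^p.$$

Let $\eta\to0$. By convexity and symmetry, replacing $Q(\Omega)$ by $a$ does not increase the left side. This proves (3.9).

Taking $S=0$ and a large constant $R$ shows that $a\le1$. Hence $m(t)\ge1-|t|^{k-l}$ almost everywhere, and $\sigma>0$. ∎

**Proof of Theorem 2 for $p=2$.** Put $J_P=\int(1-|t|^{k-l})_+^2\,d\nu$. Lemma 7, with $S=0$ and $W=0$, gives $J^L\ge\sigma^2\ge J_P$. Plancherel's identity, applied to the filter with $m=(1-|t|^{k-l})_+$, gives $J^L\le J_P$. Substituting $J_P$ in (2.2) yields the right side of (2.5).

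We next show that $C\ge C^L$. Concatenate $N$ independent copies of a symmetric prior $(D,\pi)$, and translate the result by a random element of $\{jD/N:0\le j<N\}$. This gives a prior on $\Theta_{(N+1)D}$ with cost at most $c(\pi)$.

Consider a linear estimate at a point of $[D,ND]$. The copies that do not cover this point can only increase its mean squared error. That error is therefore at least the infimum, over filters, of a Riemann sum for the integral defining $R^L(\pi)^2$. Only filters of bounded norm matter, and translations are continuous in $\mathcal H$. So the infimum is $R^L(\pi)^2+o(1)$ as $N\to\infty$, uniformly over such points.

The finite-dimensional normal prior with the same covariance has the same cost, and its Bayes risk equals this linear risk. Approximate it by finitely supported priors with converging second moments. By Fatou's lemma, the Bayes risk does not decrease in the limit. Hence $C=C^L$.

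Finally, choose a smooth, even, compactly supported $\phi_K$ that equals 1 near 0, with

$$(1-|t|^{k-l})_+\le\phi_K\le1,\qquad \int\phi_K^2\,d\nu\le J_P+\eta.$$

Use (1.2), minus its known bias at $f_0$. The remaining bias is $h^{k-l}\omega_h*(f-f_0)^{(k)}$, where $\omega$ is rapidly decreasing and $|\phi_\omega|\le1$. By A3),

$$\|w^{1/2}(\omega_h*g)-\omega_h*(w^{1/2}g)\|_2=o(1)\|g\|_{w2}.$$

Hence the bias has norm at most $(1+o(1))h^{k-l}L$. By Lemma 2, the weighted integral of the variance is at most $h^{2(k-l)}\{(J_P+\eta)\|\tau\|_{w2}^2+o(1)\}$ as $n\to\infty$ and $\delta\to0$. Now (3.4) completes the proof. ∎

**Proof of Theorem 2 for $p\ne2$.** Suppose that $J^L=J$. We derive a contradiction. Write $\psi(y)=|y|^{p-1}\operatorname{sign}y$.

*Step 1. A stationary limit.* By scaling and concatenation, there are priors $(D_N,\pi_N)$ with integers $D_N\to\infty$ such that

$$c(\pi_N)\to c<\infty,\qquad R(\pi_N)^p\to J+c^p.$$

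Draw $u$ from $\pi_N$, draw $z$ uniformly from $(0,D_N)$, and put $U_N=u(z+\cdot)$.

Let $\mathcal A$ be the linear span of the following functionals on $\Theta$:

$$b(x):u\mapsto b_u(x)\quad(x\in\mathbb R),\qquad g(e):u\mapsto\int eu^{(k)}\quad(e\in L_1).$$

Evaluated at $U_N$, these have $L_p$-norms at most $c(\pi_N)$ and $c(\pi_N)\|e\|_1$, by Lemma 6 and Young's inequality. Their joint laws are therefore tight, and they converge along a fixed free ultrafilter.

From now on, we regard the elements of $\mathcal A$ as random variables with these limiting laws, independent of $\xi$. They are stationary under translation, since $D_N\to\infty$. They belong to $L_p$, and $\|g(e)\|_p\le c\|e\|_1$.

Call $\alpha\in\mathcal A$ *observable* if, as a functional, it equals $\langle a,\cdot\rangle$ for some $a\in\mathcal H$. In that case, put

$$\hat\alpha=\alpha+\xi(a),\qquad \partial_x\alpha=\langle a,v_x\rangle .$$

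The functional $g(e)$ is observable for Schwartz $e$.

Define $a^\lambda\in\mathcal H$ by $\langle a^\lambda,u\rangle=(V_\lambda*u)^{(l)}(0)$, and put $b^\lambda(x)=\langle v_x-a_x^\lambda,\cdot\rangle$. By (3.1), $b^\lambda(x)$ is an observable element of $\mathcal A$, and

$$\|b^\lambda(x)-b(x)\|_p=O(\lambda^{k-l}). \tag{3.10}$$

This bound also holds before the limit, uniformly in $N$.

*Step 2. The Bayes equation.* Let $\zeta(x)=b(x)+\xi(v_x)$ be the error of the filter. By (3.8), its mean $p$th power under $\pi_N$ is at most

$$J+c(\pi_N)^p=R(\pi_N)^p+o(1).$$

Thus no estimate improves on the filter by more than $o(1)$.

Add to the filter the translation equivariant correction $tH(\hat\alpha)$, where $H$ is bounded and continuous. The change in loss is $O(1+|\zeta(0)|^{p-1})$, which is uniformly integrable. In the limit, therefore,

$$E|\zeta(0)+tH(\hat\alpha)|^p\ge E|\zeta(0)|^p\qquad\text{for all }t.$$

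Since $\sigma>0$, the variable $\zeta(0)$ has a density, and we may differentiate at $t=0$ even when $p=1$. By stationarity,

$$E\{\psi(\zeta(x))\mid\hat\alpha\}=0\qquad\text{for all $x$ and all observable $\alpha$}. \tag{3.11}$$

We also need to know that no risk is lost in the limit. Use the filter $a^\lambda$, and add to it $\hat b^\lambda(0)$ truncated at $\pm M$. The error is the sum of three terms: $b(0)-b^\lambda(0)$, $\xi(a^\lambda)$, and the truncated term. The sum of the last two has a uniformly integrable $p$th power. Let $N\to\infty$, then $M\to\infty$, and then $\lambda\to0$. By (3.10), $\lim R(\pi_N)\le\|\zeta(0)\|_p$, that is,

$$J\le E\Psi(b(0))-c^p. \tag{3.12}$$

*Step 3. Extension of $\partial_x$.* Write $b=b(0)$. Regressing $\xi(a)$ on $\xi(v)=\sigma Z$ in (3.11) gives

$$E\big[\psi(b+\sigma Z)\exp\{i\alpha+i(\partial_0\alpha)Z/\sigma\}\big]=0. \tag{3.13}$$

We claim that $|\partial_0\alpha|\le\text{const}\,\|\alpha\|_p$. Otherwise there are observable $\alpha_j$ with $\partial_0\alpha_j=\sigma$ and $\|\alpha_j\|_p\to0$. Applying (3.13) to $y\alpha_j$ gives $E\psi(b+\sigma Z)e^{iyZ}=0$ for all $y$. Hence $E\psi(b+\sigma z)=0$ for almost all $z$, which is false for large $z$.

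By stationarity, the same bound holds for every $\partial_x$. So the $\partial_x$ and the identity (3.13) extend to the $L_p$-closure $\bar{\mathcal A}$ of the observable variables. For each $\alpha\in\bar{\mathcal A}$, the function $x\mapsto\partial_x\alpha$ is continuous, being a uniform limit of continuous functions.

By (3.10), $b(y)\in\bar{\mathcal A}$, and $\partial_xb(y)=-\rho(x-y)$, where

$$\rho(x)=\lim_{\lambda\to0}\int m(t)\{\phi_V(\lambda t)-m(t)\}\cos(tx)\,d\nu(t) \tag{3.14}$$

uniformly in $x$. Thus $\rho$ is even and continuous, and it vanishes at infinity.

We show that $\rho(0)>0$. Applied to the multiples of $b$, (3.13) says that $\psi(b+\sigma Z)$ has conditional mean zero given $b-\rho(0)Z/\sigma$. Hence

$$E\{b\,\psi(b+\sigma Z)\}=\sigma^{-1}\rho(0)\,E\{Z\psi(b+\sigma Z)\}.$$

The last expectation is positive. The first is positive unless $b=0$ almost surely.

If $b=0$, choose $\alpha$ with $\partial_0\alpha\ne0$, which is possible because $v\ne0$. The left side of (3.13) then factorizes, and it is nonzero for small nonzero multiples of $\alpha$. This is impossible, so $s^2:=\rho(0)>0$.

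*Step 4. The law in one direction.* Put

$$\theta=\frac{\sigma^2}{s^2+\sigma^2},\qquad s_1^2=\frac{s^4}{s^2+\sigma^2}<s^2,\qquad G^*(x)=\int_{|x|}^\infty t^{p-1}e^{-t^2/(2s_1^2)}dt .$$

For $\alpha\in\bar{\mathcal A}$ with $\partial_0\alpha=0$, define the complex measure

$$\mu_\alpha(dx)=e^{x^2/(2s^2)}E(e^{i\alpha};\,b\in dx).$$

By (3.13), $e^{i\alpha}\psi(b+\sigma Z)$ has conditional mean zero given $y=b-s^2Z/\sigma$. The variable $b+\sigma Z$ is a positive multiple of $b-\theta y$. Also,

$$Z^2=\frac{\sigma^2(b-y)^2}{s^4}=\frac{(b-\theta y)^2}{s_1^2}-\frac{b^2}{s^2}+(\text{a function of }y).$$

Therefore, for almost all $y$,

$$\int\psi(x-\theta y)e^{-(x-\theta y)^2/(2s_1^2)}\mu_\alpha(dx)=0 .$$

This says that $\mu_\alpha*G^*$ is constant. The integrals converge locally uniformly, because $s_1<s$.

Since $\mu_0$ is positive, its mass on unit intervals is bounded. The same holds for $|\mu_\alpha|\le\mu_0$. Thus $\mu_\alpha$ is tempered, and its Fourier transform is supported by 0 and the real zeros of $\phi_{G^*}$.

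We next count these zeros.

- If $p<2$, then $t^{p-2}$ is a positive mixture of the functions $e^{-\lambda t^2}$, $\lambda>0$. So is $G^*$, and $\phi_{G^*}$ has no zeros.
- If $p$ is an even integer, $\phi_{G^*}$ is a polynomial times a Gaussian function.
- For other $p>2$, the entire function $t\phi_{G^*}(t)=2\int_0^\infty x^{p-1}e^{-x^2/(2s_1^2)}\sin(tx)dx$ is asymptotic to a nonzero multiple of $\sin(\pi p/2)\,t^{-p}$ as $t\to\infty$.

In every case there are finitely many real zeros. So $\mu_\alpha$ has an exponential polynomial as its density. Its mass on unit intervals is bounded, so this density is a trigonometric polynomial, with frequencies in a fixed finite set. In particular, $b$ has a finite moment generating function.

Every element of $\bar{\mathcal A}$ is the sum of such an $\alpha$ and a multiple of $b$. A Gaussian integral and stationarity now give the following statement. There is a finite set $\Lambda\subset\mathbb R$, equal to $\{0\}$ if $p<2$, such that for all $x$ and all $\alpha\in\bar{\mathcal A}$,

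$$t\mapsto E\exp\{i\alpha+t(b(x)+i\partial_x\alpha)-s^2t^2/2\}\quad\text{lies in the span of }\{e^{i\lambda t}:\lambda\in\Lambda\}. \tag{3.15}$$

*Step 5. A Stein identity.* We show that, for every $\alpha\in\bar{\mathcal A}$,

$$M_\alpha(x)=E\{(b(x)+i\partial_x\alpha)e^{i\alpha}\}\quad\text{does not depend on }x. \tag{3.16}$$

If $p<2$, differentiating (3.15) at $t=0$ gives $M_\alpha=0$. So let $p>2$.

Let $\zeta^1(x)=b(x)-b^1(x)+\xi(a^1_x)$ be the error of the filter $a^1$. Then $\zeta(x)-\zeta^1(x)=\hat b^1(x)$. Since $G$ has bounded variation and $a^1$ is band-limited, $\|\zeta^1(x)-\zeta^1(y)\|_p=O(|x-y|)$. By (3.11),

$$E\{\psi(\zeta(x))-\psi(\zeta(y))\}\{\zeta(x)-\zeta(y)\}=E\{\psi(\zeta(x))-\psi(\zeta(y))\}\{\zeta^1(x)-\zeta^1(y)\}=O(|x-y|).$$

The left side is at least a positive constant times $E|\zeta(x)-\zeta(y)|^p$, which is at least $E|b(x)-b(y)|^p$. Step 3 therefore gives

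$$|s^2-\rho(x-y)|=O(|x-y|^{1/p}). \tag{3.17}$$

Consider the entire function

$$H(t,t')=E\exp\Big\{i\alpha+t(b(x)+i\partial_x\alpha)+t'(b(y)+i\partial_y\alpha)-\frac{s^2(t^2+t'^2)}2-tt'\rho(x-y)\Big\}.$$

For $t'=i\omega$ with $\omega$ real, apply (3.15) to $\alpha+\omega b(y)$. This shows that $H(\cdot,t')$ lies in the span appearing in (3.15). By analyticity, the same is true for all $t'$. Since $\rho$ is even, the roles of $t$ and $t'$ may be exchanged. Hence

$$H(t,-t)=\sum_{\lambda\in\Lambda-\Lambda}c_\lambda e^{i\lambda t}.$$

For real $\omega$, the definition of $H$ gives

$$\Big|\sum_\lambda c_\lambda e^{-\lambda\omega}\Big|\le\exp\big\{|\omega|\,|\partial_x\alpha-\partial_y\alpha|+\omega^2|s^2-\rho(x-y)|\big\}.$$

By equivalence of norms in finite dimensions, each $|c_\lambda|e^{-\lambda\omega}$ is at most a fixed constant times the maximum of the right side over $[\omega-1,\omega+1]$.

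For $\lambda\ne0$, take $\omega=-\operatorname{sign}(\lambda)|x-y|^{-1/(2p)}$. By (3.17) and the continuity of $\partial_x\alpha$,

$$|c_\lambda|\le\text{const}\,\exp\{-\tfrac12|\lambda|\,|x-y|^{-1/(2p)}\}$$

for $y$ near $x$. Differentiating $H(t,-t)$ at $t=0$ gives

$$M_\alpha(x)-M_\alpha(y)=\sum_\lambda i\lambda c_\lambda=o(|x-y|).$$

So $M_\alpha$ has derivative zero everywhere, which proves (3.16).

*Step 6. Reduction to a Gaussian prior.* Let $c_j$ be finitely many real numbers with $\sum c_j=0$. Put $B=\sum c_jb(x_j)$ and $\partial=\sum c_j\partial_{x_j}$. By (3.16),

$$E\{(B+i\partial\alpha)e^{i\alpha}\}=0\qquad\text{for all }\alpha\in\bar{\mathcal A}.$$

Suppose that $\partial\alpha_0=0$. Then $\varphi(t)=Ee^{i(\alpha_0+tB)}$ satisfies $\varphi'(t)=t(\partial B)\varphi(t)$. Thus $B$ is centered normal and independent of $\alpha_0$, with

$$\operatorname{var}B=-\partial B=\sum_{i,j}c_ic_j\rho(x_i-x_j).$$

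If $\partial B\ne0$, any $\alpha$ can be written as $\alpha_0+(\partial\alpha/\partial B)B$ with $\partial\alpha_0=0$. Since $B$ is symmetric,

$$\gamma_p|\partial\alpha|\le\|\alpha\|_p(\operatorname{var}B)^{1/2}. \tag{3.18}$$

If $\partial B=0$, then $B=0$ and $\partial\alpha=0$ for every $\alpha$, so (3.18) still holds.

Take $B=b(0)-N^{-1}\sum_{j=1}^Nb(j)$ and $\alpha=b(0)$. Since $\rho$ vanishes at infinity, the variance of the normal component $(\partial\alpha/\partial B)B$ tends to $s^2$. So $e^{-s^2t^2/2}Ee^{tb(0)}$ is a limit of moment generating functions, and it is convex. By (3.15) it is also bounded, and hence constant. Therefore $b(0)\sim N(0,s^2)$.

The function $\rho$ is positive definite. Indeed, arbitrary coefficients can be made to sum to zero by spreading a compensating mass over $1,\dots,N$, and this changes the quadratic form by $o(1)$. By Bochner's theorem and (3.14), $m(1-m)d\nu$ is a positive measure of mass $s^2$. Hence $0\le m\le1$ almost everywhere, and $m\,d\nu$ is finite.

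Apply (3.18) to $\alpha=g(\kappa_\lambda)$, for which $\|\alpha\|_p\le c$. With $\Pi(t)=\sum c_je^{itx_j}$, we obtain

$$\gamma_p\Big|\int\phi_\kappa(\lambda t)(-it)^{k-l}\Pi\,m\,d\nu\Big|\le c\Big(\int|\Pi|^2m(1-m)\,d\nu\Big)^{1/2}.$$

The measure $m\,d\nu$ is finite and absolutely continuous. So these polynomials are dense among the functions in $L_2(m\,d\nu)$ with $\Pi(-t)=\overline{\Pi(t)}$.

Take $\Pi=\phi_\kappa(\lambda t)(it)^{k-l}/(1-m+\lambda)$ and let $\lambda\to0$. It follows that $m<1$ almost everywhere and that $\gamma_p\Gamma\le c$, where

$$S(t)\,dt=\frac{t^{2(k-l)}m}{1-m}\,d\nu,\qquad \Gamma^2=\int S .$$

For this $S$ we have $\int SQ^2=s^2$. Inequality (3.12) now gives

$$J^L=J\le\gamma_p^p\{(\sigma^2+s^2)^{p/2}-\Gamma^p\}. \tag{3.19}$$

*Step 7. The Gaussian prior does not maximize the risk.* Since $\int SQ^2=s^2$, we have $s/\Gamma\le\operatorname{ess\,sup}Q$. Apply Lemma 7 with $y^2S$ in place of $S$, and with $a=s/\Gamma$. By (3.19),

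$$E\big|(\sigma^2+y^2s^2)^{1/2}Z+(s/\Gamma)W\big|^p-E|y\Gamma Z+W|^p\le\gamma_p^p\{(\sigma^2+s^2)^{p/2}-\Gamma^p\}. \tag{3.20}$$

Equality holds for $y=1$ and $W=0$. Differentiating in $y$ at that point gives

$$\Gamma^p=\varrho^2(\sigma^2+s^2)^{p/2},\qquad\text{where }\varrho^2=\frac{s^2}{\sigma^2+s^2}\in(0,1).$$

Now take $y^2=1-\eta^2$ and $W=\eta\Gamma W_0$, where $W_0=R\cos\vartheta$ has variance 1. Then (3.20) reduces to

$$N(\varrho\eta)\le\varrho^2N(\eta),\qquad\text{where }N(\eta)=E\big|(1-\eta^2)^{1/2}Z+\eta W_0\big|^p-\gamma_p^p. \tag{3.21}$$

We have $E|Z|^p(Z^4-6Z^2+3)=p(p-2)\gamma_p^p$. Mehler's expansion therefore gives

$$N(\eta)=\frac{p(p-2)\gamma_p^p}{24}(EW_0^4-3)\,\eta^4+O(\eta^6).$$

By the choice of the bounded variable $R$, the moment $EW_0^4$ can take any value in $[3/2,\infty)$. Since $p\ne2$, we may arrange that $(p-2)(EW_0^4-3)<0$. Dividing (3.21) by $\eta^4$ and letting $\eta\to0$ then gives $\varrho^4\ge\varrho^2$, which is false.

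Hence $J^L>J$, and $C^L>C$ by (2.2). ∎

**Proof of the Corollary.** Since $(k,p)\ne(1,1)$, the class $\mathcal W$ is bounded and locally equicontinuous. The same is true of $\{f_Y:f\in\mathcal W\}$, whose closure is therefore compact for locally uniform convergence.

For each $f^*$ in this closure, apply Lemma 5 with $f_0=0$. On some neighborhood of $f^*$, the resulting estimate has limiting normalized risk at most $C\Phi(L,\Sigma_B)+2\eta_0$, uniformly. Take a finite subcover.

A histogram based on $\lfloor\sqrt n\rfloor$ observations selects a neighborhood containing $f_Y$, with probability tending to 1 uniformly over $\mathcal W$. Apply the corresponding estimate to the remaining observations. Even after a wrong selection, the conditional risk is $O(n^{-r})$. Hence

$$\limsup_n n^rR_n(\mathcal W)\le C\,\Phi(L,\Sigma_B).$$

Conversely, fix $\eta>0$. Take a density that nearly attains $\Sigma_B$, convolve it with a narrow normal density, and mix in a small proportion of a wide one. This gives a density $f_0$ with

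$$\sup f_0<B,\qquad \Sigma_0\ge\Sigma_B-\eta,\qquad L_0=\|f_0^{(k)}\|_{wp}<\infty.$$

For $L>L_0$ and small $\delta$, the ball $\mathcal W$ contains the class (1.3) with radius $L-L_0$. By Theorems 1 and 2,

$$\liminf_n n^rR_n(\mathcal W)\ge C\,\Phi(L-L_0,\Sigma_B-\eta),\qquad \liminf_n n^rR_n^L(\mathcal W)\ge C^L\,\Phi(L-L_0,\Sigma_B-\eta).$$

Both assertions follow on letting $L\to\infty$ and then $\eta\to0$. ∎
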